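# How Many Frozen Perturbations Does Randomized Smoothing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the subgradient estimator of randomized smoothing SVRG, which draws $m$ Gaussian perturbations once and reuses them at every point visited in an epoch. We determine its worst-case uniform error up to universal constants. For convex $L$-Lipschitz functions on $\mathbb R^d$, smoothing scale $a$, and a ball of radius $r\in[a,a\sqrt d]$, the error has order
$$L\min\Big\{1,\ \sqrt{r/a}\;\frac{\min(d,m)^{1/4}}{\sqrt m}\Big\}.$$
Reuse therefore costs the fourth root of the dimension, and a rate $m^{-1/4}$ holds in all dimensions at once. Neither exponent can be improved. The proof rests on a transport inequality for sample-dependent shifts of Gaussian vectors and a noise stability estimate for convex functions.

## 1 Introduction

In this paper, we ask how accurate a randomized smoothing subgradient remains when its perturbations are frozen. Let $F:\mathbb R^d\to\mathbb R$ be convex and Lipschitz, and let $Z,Z_1,\dots,Z_m$ be independent standard Gaussian vectors. The smoothed function and its frozen version are
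$$F_a(x)=\mathbb E\,F(x+aZ),\qquad \hat F(x)=\frac1m\sum_{j=1}^mF(x+aZ_j).$$
The first is smooth, while the second generally is not. We study the error
$$\mathcal E(F)=\sup\big\{\|g-\nabla F_a(x)\|:\ \|x\|\le r,\ g\in\partial\hat F(x)\big\}.\tag{1}$$

In (Duchi et al., 2012), fresh perturbations are drawn at every step, so the mean squared error is at most $L^2/m$. In (Huang, 2018), the RS-SVRG algorithm draws them once per epoch, and its Gaussian corollary uses the same value $L^2/m$. That value is valid at a point chosen before the draw. The inner iterates, however, depend on the draw, and (1) is the quantity that covers all such points.

General uniform laws do not determine (1). In (Feldman, 2016), uniform convergence of the values of convex Lipschitz losses is shown to need $\Omega(d)$ samples. In (Tian and Royset, 2025), the uniform law for subdifferentials fails for random convex functions even in fixed dimension. Rates for subdifferentials are given in (Davis and Drusvyatskiy, 2022) in the graphical sense, and in (Ruan, 2024) at order $\sqrt{d/m}$, up to logarithms, for convex-composite losses. A covering argument gives this last order for (1) as well.

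Dimension-free guarantees are known under additional structure. In (Foster et al., 2018), they are proved for gradients of smooth generalized linear models. The work closest to our setting is (Giordano et al., 2024), where frozen Gaussian draws are shown to work in high dimension for nearly quadratic and "global–local" variational objectives. We assume only convexity and a Lipschitz bound.

Our proofs borrow several ideas:

- the Föllmer coupling, as used in (Lehec, 2013; Mikulincer, 2021);
- chained and single-sample mutual information bounds (Asadi et al., 2018; Bu et al., 2020);
- the sensitivity of maxima of many Gaussians (Hüsler and Reiss, 1989; Nazarov, 2003).

Our one-dimensional inequality (8) is in the spirit of the interpolation inequality for convex functions in (Delalande and Mérigot, 2023), but it compares the conjugates of the two functions.

### 1.1 Notations and Assumptions

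The norm $\|\cdot\|$ is Euclidean, and $\gamma$ is the standard Gaussian law. We write $\mathcal W_2$ for the quadratic Wasserstein distance between laws, and $I(\cdot\,;\cdot)$ for mutual information. The letters $c,C$ denote positive universal constants that may change between occurrences. We set
$$k=\min(d,m),\qquad \varepsilon_*^2=\frac km\log\Big(1+\frac r{a\sqrt k}\Big).$$

**Assumption 1.1.** (i) $F$ is convex and $L$-Lipschitz on $\mathbb R^d$. (ii) $r\ge a>0$.

### 1.2 Our contributions

1. First, we prove $\mathbb E\,\mathcal E(F)\le CL\varepsilon_*$ for all $d$ and $m$. For $r=a$, this replaces $\sqrt{d/m}$ by $\min\{d^{1/4}m^{-1/2},\,m^{-1/4}\}$.
2. Second, we prove a matching lower bound for all $d$, all $m$ and all $r\in[a,a\sqrt d]$. In particular, the pointwise value $L^2/m$ is not a uniform bound on the squared error.
3. Third, we prove two inequalities with constants independent of $d$, Lemmas 2.1 and 2.3. Each gives one branch of the rate.

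Section 2 states the results, Section 3 gives two applications, and Section 4 concludes. All proofs are in the supplemental material after the references.

## 2 Main Results

### 2.1 Description of the Estimator

Let $F=\frac1N\sum_if_i$. An epoch of RS-SVRG fixes a snapshot $\tilde x$, draws $Z_1,\dots,Z_m$, and uses
$$\tilde g_i(x)\in\frac1m\sum_{j=1}^m\partial f_i(x+aZ_j)=\partial\hat f_i(x).$$
At an inner iterate $x$, it picks a uniform index $\mathcal I$ and takes a proximal step with the direction
$$v=\tilde g_{\mathcal I}(x)-\tilde g_{\mathcal I}(\tilde x)+\frac1N\sum_{i=1}^N\tilde g_i(\tilde x).\tag{2}$$
Averaging over $\mathcal I$ gives an element of $\partial\hat F(x)$. With the origin placed at $\tilde x$, the quantity $\mathcal E(F)$ is thus the largest bias of (2) on the ball. Variance reduction over the components does not affect it.

### 2.2 Convergence Rates

The first lemma says that a single shift cannot distort many independent Gaussian vectors, even if it is chosen after seeing them.

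**Lemma 2.1** (Transport inequality). *Let $X$ be a square-integrable random vector with arbitrary dependence on $Z_1,\dots,Z_m$. Let $Z'\sim\gamma$ be independent of $X$. Then*
$$\sum_{j=1}^m\mathcal W_2^2(X+Z_j,\ X+Z')\le25\,\mathbb E\|X\|^2.$$

**Corollary 2.2.** *For every $L$-Lipschitz $F$, every $r>0$ and either sign,*
$$\mathbb E\sup_{\|x\|\le r}\pm\big(\hat F(x)-F_a(x)\big)\le5Lr/\sqrt m.$$

The second lemma uses convexity.

**Lemma 2.3** (Noise stability). *Let $F$ be convex and $L$-Lipschitz. For a unit vector $u$ and $h>0$, set $G(y)=F(y+hu)-F(y-hu)$. Let $Z,W\sim\gamma$ be independent, let $\theta\in[0,\pi/2]$, and put*
$$Y=x+aZ,\qquad Y'=x+a(Z\cos\theta+W\sin\theta).$$
*Then, for every integer $p\ge2$,*
$$\mathbb E|G(Y)-G(Y')|^p\le C^p\,p!\,L^pa^{p-2}h^2\theta^{p-1}.$$

Taking $p=2$ and $h\to0$ gives
$$\mathbb E\langle u,\nabla F(Y)-\nabla F(Y')\rangle^2\le CL^2\theta.$$
So each directional derivative of a convex Lipschitz function obeys the same noise sensitivity bound as the indicator of a half-space, up to a constant.

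**Theorem 2.4** (Convergence rate). *Under Assumption 1.1, $\mathbb E\,\mathcal E(F)^2\le CL^2\min\{1,\varepsilon_*^2\}$. Moreover, with probability at least $1-\delta$,*
$$\mathcal E(F)\le CL\varepsilon_*+L\sqrt{2\log(1/\delta)/m}.$$

**Theorem 2.5** (Lower bound). *For all $d,m\ge1$ and $a\le r\le a\sqrt d$, there is a convex $L$-Lipschitz $F$, chosen before the perturbations, such that*
$$\mathbb E\,\mathcal E(F)\ge cL\min\Big\{1,\sqrt{\frac{r\sqrt k}{am}}\Big\}.$$

Since $\varepsilon_*^2\le r\sqrt k/(am)$, the two theorems match.

### 2.3 Remarks

Solving for $m$ gives the required number of perturbations.

**Corollary 2.6.** *Let $a\le r\le a\sqrt d$ and $0<\epsilon\le c$. The least $m$ for which $\mathbb E\,\mathcal E(F)\le\epsilon L$ for every convex $L$-Lipschitz $F$ is*
$$\Theta\Big(\min\Big\{\frac{r\sqrt d}{a\,\epsilon^2},\ \frac{r^2}{a^2\epsilon^4}\Big\}\Big).$$

For $r>a\sqrt d$, the error is monotone in $r$, so our two bounds differ by at most a factor $C\sqrt{\log(1+r/(a\sqrt d))}$. For $r<a$, the upper bound at $r=a$ applies, but we do not claim that it is sharp.

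The smoothing distribution matters. In (Huang, 2018), the uniform distribution on a cube is treated alongside the Gaussian. It admits no dimension-free rate.

**Proposition 2.7.** *Let $Z,Z_1,\dots,Z_m$ instead be uniform on $[-1,1]^d$, with $d\ge2$. Take $r=a$ and $F(x)=\max_ix_i$. Then $\mathcal E(F)\ge\frac12-\frac1d$ with probability at least $1-\exp(-d2^{-m})$.*

## 3 Two Applications

The first application is a variance bound for RS-SVRG that holds at iterates depending on the perturbations. Let $R$ be a closed convex regularizer, and suppose that $P_a=F_a+R$ attains its minimum $P_a^*$.

**Corollary 3.1.** *Let each $f_i$ be convex and $L$-Lipschitz, and fix $\tilde x$ and $r\ge a$ before the draw. There is a function $\zeta$ of the perturbations, with $\mathbb E\zeta\le CL^2\varepsilon_*^2$, such that simultaneously for all $x$ with $\|x-\tilde x\|\le r$,*
$$\|\mathbb E_{\mathcal I}v-\nabla F_a(x)\|^2\le\zeta,$$
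$$\mathbb E_{\mathcal I}\|v-\nabla F_a(x)\|^2\le\frac{8L}a\big[P_a(x)+P_a(\tilde x)-2P_a^*\big]+18\zeta.$$

By Theorem 2.5 with $N=1$, the order of $\mathbb E\zeta$ is optimal when $r\le a\sqrt d$ and $\varepsilon_*\le1$. This optimality concerns the whole ball, and a particular trajectory may do better. We do not use the convergence theorem of (Huang, 2018). Its step sizes are summable and its directions are bounded, so it cannot hold as stated for distant starting points.

The second application is a stopping test for fixed-draw objectives $\hat F+\Psi$, where $\Psi$ is differentiable and possibly nonconvex. Such objectives arise in variational inference when the mean of a Gaussian with covariance $a^2I_d$ is fitted. Suppose that any solver returns a point $x$ in the ball and some $g\in\partial\hat F(x)$. Then $\|g+\nabla\Psi(x)\|$ is within $\mathcal E(F)$ of the true residual $\|\nabla(F_a+\Psi)(x)\|$. Theorem 2.4 therefore certifies stationarity without new draws.

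## 4 Conclusion

We have determined the uniform error of frozen Gaussian smoothing subgradients, up to constants, for every dimension, every sample size and every radius between $a$ and $a\sqrt d$. It decays as $m^{-1/4}$ until $m$ reaches $d$, and as $d^{1/4}m^{-1/2}$ afterwards. The sharp rates for $r<a$ and for uniform smoothing distributions remain open, as does the best constant in Lemma 2.1.

## Supplemental Material

By scaling, we take $a=L=1$ throughout. Auxiliary Gaussian vectors are standard, mutually independent, and independent of the other variables.

### A Proofs of Lemma 2.1 and Corollary 2.2

Let $f(\cdot\mid V)$ be the density, relative to $\gamma$, of the conditional law of $Y$ given $V$. Define the relative Fisher information
$$J(Y\mid V)=\mathbb E\|\nabla\log f(Y\mid V)\|^2.$$
We use three standard facts.

**(J1)** We have $J(Y\mid V)\le J(Y\mid V,V')$ and $\sum_jJ(Y_j\mid V)\le J(Y_1,\dots,Y_m\mid V)$. In each case the scores on the left are conditional expectations of those on the right (Carlen, 1991).

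**(J2)** If $W$ is an auxiliary Gaussian and $\alpha^2+\beta^2=1$, then
$$J(\alpha Y+\beta W\mid V,\ \beta Y-\alpha W)=\alpha^2J(Y\mid V).$$
Indeed, in the rotated coordinates $(y_1,y_2)$, the joint density relative to $\gamma\otimes\gamma$ is $f(\alpha y_1+\beta y_2\mid V)$.

**(J3)** For square-integrable $Y$ and $Y_\tau=\sqrt\tau\,Y+\sqrt{1-\tau}\,W$,
$$\mathbb E\,\mathcal W_2^2(\mathrm{Law}(Y\mid V),\gamma)\le2\int_0^1\frac{1-\tau}\tau J(Y_\tau\mid V)\,d\tau.$$
This is the cost of the Föllmer coupling; compare (Mikulincer, 2021, equation (16)). To recall the argument, condition on $V$ and let $U_\tau$ be $\tau Y$ plus an independent Brownian bridge. The drift $b_\tau=(\mathbb E[Y\mid U_\tau]-U_\tau)/(1-\tau)$ is a martingale, and $U_\tau-\int_0^\tau b$ is a Brownian motion. Tweedie's formula gives $\mathbb E\|b_\tau\|^2=J(Y_\tau)/\tau$. By the martingale property, $\mathbb E\|\int_0^Tb\|^2=2\int_0^T(T-\tau)\mathbb E\|b_\tau\|^2d\tau$. Now let $T\uparrow1$.

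**Step 1: a bound summed over all noise levels.** Write $\mathbf Z=(Z_1,\dots,Z_m)$. With auxiliary Gaussians $\eta$ and $\boldsymbol\xi$, set
$$X^t=X+\sqrt t\,\eta,\qquad \mathbf Z^u=\frac{\mathbf Z+\sqrt u\,\boldsymbol\xi}{\sqrt{1+u}},\qquad J(u,t)=J(\mathbf Z^u\mid X^t).$$
We claim that
$$\int_0^\infty\frac t{1+t}J(t,t)\,dt\le\mathbb E\|X\|^2.\tag{3}$$

Write $\operatorname{mmse}(X\mid V)=\mathbb E\|X-\mathbb E[X\mid V]\|^2$. The I-MMSE identity (Guo et al., 2005), applied conditionally on $\mathbf Z^u$, gives
$$K(u,t):=2t\,I(X;X^t\mid\mathbf Z^u)=\int_0^1\operatorname{mmse}(X\mid\mathbf Z^u,X^{t/s})\,ds.$$
Hence $K$ is nondecreasing in both arguments, and $0\le K\le\mathbb E\|X\|^2$.

Since $X^t$ and $\mathbf Z^u$ are independent given $X$, we also have
$$K(u,t)=2t\,[I(X;X^t)-I(\mathbf Z^u;X^t)].$$
De Bruijn's identity then gives $\partial_uK(u,t)=tJ(u,t)/(1+u)$.

Fix $q>1$ and put $t_i=q^i$ for $i\in\mathbb Z$. By (J1), $J(u,t)$ is nonincreasing in $t$. Therefore
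$$\frac1q\int_{t_i}^{t_{i+1}}\frac{uJ(u,u)}{1+u}\,du\le K(t_{i+1},t_i)-K(t_i,t_i)\le K(t_{i+1},t_{i+1})-K(t_i,t_i).$$
Summing over $i$ and letting $q\downarrow1$ proves (3).

**Step 2: replacing half of $Z_j$.** Fix $j$, take an auxiliary Gaussian $W_0$, and put
$$Y=\frac{Z_j-W_0}{\sqrt2},\qquad V=X+\frac{Z_j+W_0}2.$$
Then $X+Z_j=V+Y/\sqrt2$. We claim that, for $\tau\in(0,1)$ and $t=(1-\tau)/5$,
$$J(Y_\tau\mid V)\le\frac{\tau(1+t)}2\,J(Z_j^t\mid X^t).\tag{4}$$

Define positive numbers $\alpha,\beta,\kappa$ by
$$\alpha^2=\frac{\tau(1+t)}2,\qquad\beta^2=1-\alpha^2,\qquad\kappa^2=\frac{1+t}{4\beta^2}=\frac{1+t}{2+8t+10t^2}.$$
The inequality $t+\kappa^2\le\frac12$ is equivalent to $t(1-5t)(1+2t)\ge0$, so it holds. With auxiliary Gaussians $W_1,W_2$, set
$$\tilde Y=\alpha Z_j^t+\beta W_1,\qquad\tilde V=X^t+\kappa(\beta Z_j^t-\alpha W_1)+\sqrt{\tfrac12-t-\kappa^2}\;W_2.$$

Each of the pairs $(Y_\tau,V-X)$ and $(\tilde Y,\tilde V-X)$ is a linear function of $Z_j$ plus Gaussian noise independent of $(X,Z_j)$. In both pairs, per coordinate, the two entries are uncorrelated, their variances are $1$ and $\frac12$, and their covariances with $Z_j$ are $\sqrt{\tau/2}$ and $\frac12$. So the pairs have the same conditional law given $(X,Z_j)$. Thus $J(Y_\tau\mid V)=J(\tilde Y\mid\tilde V)$, and (4) follows from (J1) and (J2).

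Replacing $Y$ by an independent Gaussian turns $V+Y/\sqrt2$ into a vector distributed as $X^{3/4}+Z_j/2$. By (J3) and (4),
$$\mathcal W_2^2\big(X+Z_j,\ X^{3/4}+\tfrac12Z_j\big)\le\frac{25}2\int_0^{1/5}t(1+t)\,J(Z_j^t\mid X^t)\,dt.$$
On this interval, $(1+t)^2\le36/25$. By (J1) and (3), the sum over $j$ is at most $18\,\mathbb E\|X\|^2$.

**Step 3: replacing the other half.** The vector $X+Z'$ is distributed as $X^{3/4}+Z'/2$. Talagrand's inequality states that $\mathcal W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ (Talagrand, 1996). Apply it conditionally on $X^{3/4}$, and then use the independence of the $Z_j$ and data processing:
$$\sum_j\mathcal W_2^2\big(X^{3/4}+\tfrac12Z_j,\ X+Z'\big)\le\frac12\sum_jI(Z_j;X^{3/4})\le\frac12I(X;X^{3/4})\le\frac13\mathbb E\|X\|^2.$$
Since $\sqrt{18}+\sqrt{1/3}<5$, the triangle inequality proves Lemma 2.1.

For Corollary 2.2, let $X$ be a measurable maximizer. The expected supremum equals
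$$\pm\frac1m\sum_j\mathbb E\,[F(X+Z_j)-F(X+Z')].$$
This is at most $\frac1m\sum_j\mathcal W_2(X+Z_j,X+Z')$, which is at most $5r/\sqrt m$ by Cauchy–Schwarz. ∎

### B Proof of Lemma 2.3

**Step 1: a one-dimensional inequality.** Let $\phi,\psi:\mathbb R\to\mathbb R$ be convex and 1-Lipschitz, with $D=\phi-\psi$ bounded. They have the same limiting slopes at $\pm\infty$. Their conjugates are finite on the open interval $S\subset[-1,1]$ between those slopes. Put $H=\phi^*-\psi^*$ on $S$. We claim that, for $\lambda\ge0$,
$$\int_{\{|D|>3\lambda\}}D'(s)^2\,ds\le32\int_S(|H(\sigma)|-\lambda)_+\,d\sigma.\tag{5}$$

Let $T$ be the set of $s$ at which both derivatives exist and $\phi'(s)>\psi'(s)$. Put $\Lambda_s=(\psi'(s),\phi'(s))$ and $O=\bigcup_{s\in T}\Lambda_s$. Since the derivatives are monotone, $O$ is disjoint from the set obtained by exchanging $\phi$ and $\psi$. It therefore suffices to prove (5) with its two integrals restricted to $T$ and $O$.

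Derivatives of conjugate functions are inverse to each other. Hence, for almost every $\sigma\in O$,
$$-H'(\sigma)=(\psi^*)'(\sigma)-(\phi^*)'(\sigma)=\int_T\mathbf 1\{\sigma\in\Lambda_s\}\,ds.\tag{6}$$
In particular, $H_\lambda=\operatorname{sign}(H)(|H|-\lambda)_+$ is nonincreasing on each component of $O$. Pair the points that are symmetric about the midpoint of a component, and use $|b|+|b'|\ge|b-b'|$. Together with (6), this gives
$$\int_O|H_\lambda|\ge\int_O|H_\lambda'(\sigma)|\operatorname{dist}(\sigma,O^c)\,d\sigma\ge\int_T\int_{\Lambda_s\cap\{|H|>\lambda\}}\operatorname{dist}(\sigma,\Lambda_s^c)\,d\sigma\,ds.\tag{7}$$

Fix $s\in T$, and define
$$A(\sigma)=\phi(s)+\phi^*(\sigma)-s\sigma,\qquad B(\sigma)=\psi(s)+\psi^*(\sigma)-s\sigma.$$
Both are convex and nonnegative, and $H=A-B-D(s)$. The function $A$ vanishes at the right end of $\Lambda_s$, and $B$ vanishes at the left end.

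Let $\sigma_1<\sigma_2<\sigma_3$ divide $\Lambda_s$ into quarters. Convexity gives $A(\sigma_1)\ge\frac32A(\sigma_2)$ and $A(\sigma_3)\le\frac12A(\sigma_2)$, and the mirror inequalities hold for $B$. So
$$A(\sigma_2)+B(\sigma_2)\le H(\sigma_1)-H(\sigma_3).$$
If $H(\sigma_1)\le\lambda$ and $H(\sigma_3)\ge-\lambda$, then $|H(\sigma_2)|\le\lambda$, and it follows that $|D(s)|\le3\lambda$.

Consequently, $|D(s)|>3\lambda$ forces $|H|>\lambda$ on the whole first or last quarter of $\Lambda_s$. The inner integral in (7) is then at least $|\Lambda_s|^2/32=D'(s)^2/32$. This proves (5).

For $p>2$, integrate (5) against $(p-2)\lambda^{p-3}d\lambda$. For $p=2$, take $\lambda=0$ and note that $D'=0$ almost everywhere on $\{D=0\}$. In both cases,
$$\int|D|^{p-2}(D')^2\,ds\le\frac{32\cdot3^{p-2}}{p-1}\int_S|H|^{p-1}\,d\sigma.$$
Let $E=\operatorname{sign}(D)|D|^{p/2}$. Then $|D(s)-D(s')|^p\le2^{p-2}|E(s)-E(s')|^2$, and Cauchy–Schwarz gives $\int|E(s+h)-E(s-h)|^2ds\le4h^2\int(E')^2$. Hence
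$$\int|D(s+h)-D(s-h)|^p\,ds\le C^ph^2\int_S|H|^{p-1}\,d\sigma.\tag{8}$$

**Step 2: noise orthogonal to $u$.** Write $Y=su+y$ and $Y'=s'u+y'$ with $y,y'\perp u$. The pairs $(s,s')$ and $(y,y')$ are independent.

Apply (8) to $\phi=F(y+\cdot\,u)$ and $\psi=F(y'+\cdot\,u)$. The interval $S$ depends only on $F$ and $u$. For $\sigma\in S$, we have $H(\sigma)=\Phi(y)-\Phi(y')$, where
$$\Phi(y)=\sup_{b\in\mathbb R}\{\sigma b-F(y+bu)\}$$
is 1-Lipschitz.

Along the rotation from $y$ to $y'$, the velocity is a standard Gaussian independent of the position. The Maurey–Pisier argument (Pisier, 1986) thus gives $\|H(\sigma)\|_{L^q}\le\theta\|g\|_{L^q}$ for $q\ge1$, where $g\sim N(0,1)$. The density of $s$ is at most 1, so
$$\mathbb E|G(su+y)-G(su+y')|^p\le C^pp!\,h^2\theta^{p-1}.$$

**Step 3: noise along $u$.** The function $\Gamma(b)=G(bu+y')$ is nondecreasing and 2-Lipschitz, with values in $[-2h,2h]$. Let $\ell=|s-s'|$. The midpoint $(s+s')/2$ is independent of $(\ell,y')$ and has density at most 1. Therefore
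$$\mathbb E\big[|\Gamma(s)-\Gamma(s')|\ \big|\ \ell,y'\big]\le\int[\Gamma(b+\ell/2)-\Gamma(b-\ell/2)]\,db\le4h\ell.$$
Also, $|\Gamma(s)-\Gamma(s')|^{p-1}\le4h(2\ell)^{p-2}$. Since $s-s'$ is a centered Gaussian with standard deviation at most $\theta$, we obtain
$$\mathbb E|\Gamma(s)-\Gamma(s')|^p\le C^pp!\,h^2\theta^{p-1}.$$
Combining Steps 2 and 3 proves the lemma. ∎

### C Proof of Theorem 2.4

**Step 1: reduction to increments.** Let $\Delta=\hat F-F_1$. For $0<h\le\frac12$, set
$$\Omega_h=\sup_{\|x\|\le r+h,\ \|u\|=1}\big[\Delta(x+hu)-\Delta(x-hu)\big].$$
The Hessian $\nabla^2F_1(x)=\mathbb E[\nabla F(x+Z)Z^\top]$ has operator norm at most 1. So for $\|x\|\le r$, $g\in\partial\hat F(x)$ and $\|u\|=1$,
$$2h\langle g,u\rangle\le\hat F(x+2hu)-\hat F(x)\le2h\langle\nabla F_1(x),u\rangle+2h^2+\Omega_h.$$
This shows that
$$\mathcal E(F)\le h+\Omega_h/(2h).\tag{9}$$
Since $\mathcal E(F)\le2$ always, we may assume $\varepsilon_*\le\frac12$. Take $h=\varepsilon_*$. We show that $\mathbb E\,\Omega_h\le C\varepsilon_*^2$.

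**Step 2: the case $d\ge m$.** All points $x\pm hu$ lie in the ball of radius $2r$. Corollary 2.2 gives $\mathbb E\,\Omega_h\le20r/\sqrt m$. This is at most $C\varepsilon_*^2$, because $\varepsilon_*^2=\log(1+r/\sqrt m)\le\frac14$.

**Step 3: interpolation in the case $d<m$.** Let $(X,U)$ be a measurable maximizer in $\Omega_h$, so that $\|X\|\le2r$ and $\|U\|=1$. With auxiliary Gaussians $B,B'$, put
$$B^\pm=\sqrt{1-h^2}\,B\pm hB',\qquad V_t^\pm=X\pm hU+\sqrt t\,B^\pm,\qquad V_t=(V_t^+,V_t^-).$$
For $t\in[0,1]$, define
$$Q(t)=\frac1m\sum_j\mathbb E\big[F(V_t^++\sqrt{1-t}\,Z_j)-F(V_t^-+\sqrt{1-t}\,Z_j)\big].$$
The function $Q$ is continuous. Each of $B^\pm$ is a standard Gaussian, so $Q(0)-Q(1)=\mathbb E\,\Omega_h$.

Fix $0<t\le\frac12$. With $y=\sqrt{1-t}\,z$ and $y'=\sqrt{1-2t}\,z+\sqrt t\,w$, set
$$\xi(v^+,v^-,z,w)=F(v^++y)-F(v^-+y)-F(v^++y')+F(v^-+y').$$
Comparing the four expectations separately gives
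$$Q(t)-Q(2t)=\frac1m\sum_j\mathbb E\,\xi(V_t,Z_j,W).$$
Let $\xi'=\xi(V_t,Z',W)$, where $Z'$ is an independent Gaussian. The Donsker–Varadhan inequality gives, for $\lambda>0$,
$$\lambda\,[Q(t)-Q(2t)]\le\frac1m\sum_jI(Z_j;V_t)+\log\mathbb Ee^{\lambda\xi'}.\tag{10}$$

**Step 4: the two terms of (10).** The pair $V_t$ is a linear function of $(X+\sqrt{t(1-h^2)}\,B,\ U+\sqrt t\,B')$. Use the independence of the $Z_j$, the capacity bound for Gaussian channels, and $r\ge1$. They give
$$\frac1m\sum_jI(Z_j;V_t)\le\frac1mI(\mathbf Z;V_t)\le\frac dm\log\Big(1+\frac{t_*}t\Big),\qquad t_*=\frac{6r^2}d.$$

Next, $\mathbb E\xi'=0$, because in $\xi'$ the vectors $y$ and $y'$ have the same law and are independent of $V_t$.

To bound the moments of $\xi'$, replace $V_t^-$ by $X-hU+\sqrt t\,B^+$. Conditionally on $(X,U,B,B')$, the result is the variable $G(Y)-G(Y')$ of Lemma 2.3. Its center is $X+\sqrt t\,B^+$, its scale is $\sqrt{1-t}\le1$, and $\sin^2\theta=t/(1-t)$, so $\theta\le C\sqrt t$.

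The replacement changes $\xi'$ by two terms of the form
$$F(b+h\sqrt t\,B')-F(b-h\sqrt t\,B'),$$
with $b$ independent of $B'$. Each is an odd, $2h\sqrt t$-Lipschitz function of $B'$. By Gaussian concentration, its $p$-th absolute moment is at most $C^pp!\,(h\sqrt t)^p$.

Altogether, for a universal constant $C_1$,
$$\mathbb E|\xi'|^p\le p!\,h^2(C_1\sqrt t)^{p-1}\qquad(p\ge2).$$
Expanding the exponential gives $\log\mathbb Ee^{\lambda\xi'}\le2C_1h^2\lambda^2\sqrt t$ for $0<\lambda\le1/(2C_1\sqrt t)$. Optimizing (10) over this range yields
$$Q(t)-Q(2t)\le C\Big(h\sqrt{\frac{d\,b_t}m}+\frac{d\,b_t}m\Big),\qquad b_t=\sqrt t\,\log\Big(1+\frac{t_*}t\Big).\tag{11}$$

**Step 5: summation.** We sum (11) over $t=2^{-i}$, $i\ge1$.

- If $t_*\le1$, then $b_t\le C\sqrt{t_*}\min\{(t_*/t)^{1/2},(t/t_*)^{1/4}\}$.
- If $t_*>1$, then $b_t\le\sqrt t\,[\log(1+t_*)+\log(1/t)]$.

In both cases,
$$\sum_tb_t\le\Big(\sum_t\sqrt{b_t}\Big)^2\le C\log(1+r/\sqrt d).$$
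Thus $\mathbb E\,\Omega_h\le C(h\varepsilon_*+\varepsilon_*^2)\le C\varepsilon_*^2$. Together with Step 2 and (9), this gives $\mathbb E\,\mathcal E(F)\le C\varepsilon_*$ for all $d$ and $m$.

Finally, changing one $Z_j$ moves each set $\partial\hat F(x)$ by at most $2/m$ in Hausdorff distance. It therefore changes $\mathcal E(F)$ by at most $2/m$. McDiarmid's inequality gives the tail bound. The Efron–Stein inequality gives $\operatorname{Var}\mathcal E(F)\le1/m\le C\varepsilon_*^2$, and the second moment bound follows. ∎

### D Proof of Theorem 2.5

We first assume $n_0\le n\le m$ and $1\le r\le\sqrt n$, where $n_0$ is a large constant. We construct a convex $C$-Lipschitz function of $(s,y,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$ with
$$\mathbb E\,\mathcal E(F)\ge c\sqrt{r\sqrt n/m}.\tag{12}$$

Let $\mathcal X\subset\mathbb R^n$ consist of $\lceil e^{c_0n}\rceil$ points of norm $r$ at mutual distances at least $r$. We choose $c_0$ small enough for the two union bounds below, and then $n_0$ large enough.

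Put $b=\sqrt n/r\ge1$ and $K=\lfloor1/\mathbb P(g>b)\rfloor$, where $g\sim N(0,1)$. Then $K\ge6$ and $\log K\le Cn$. Take independent $n\times n$ matrices $A_i^\pm$, $i\le K$, with independent standard Gaussian entries. Define
$$M_\pm(y,z)=\max_{i\le K}\frac{\langle y,A_i^\pm z\rangle}n,\qquad D=M_+-M_-,\qquad\eta=\frac1{8b}.$$

**Step 1: one pair of shifts.** Fix distinct $x,x'\in\mathcal X$, and let $\Pi$ be the projection onto $(x-x')^\perp$. Let $\mathcal G$ be the set of $(y,z)$ with
$$\tfrac12\sqrt n\le\|y\|\le3\sqrt n,\qquad\|z\|\le2\sqrt n,\qquad\|\Pi(z+x)\|\ge\tfrac12\sqrt n.$$
By norm concentration and Anderson's inequality, $\gamma(\mathcal G)\ge\frac12$. On $\mathcal G$, both $z+x$ and $z+x'$ have norm in $[\frac12\sqrt n,3\sqrt n]$. The angle $\vartheta$ between them satisfies
$$\sin\vartheta=\frac{\|x-x'\|\,\|\Pi(z+x)\|}{\|z+x\|\,\|z+x'\|}\ge\frac1{18b}.$$

Fix $(y,z)\in\mathcal G$. For each of the $2K$ matrices $A$, normalize $\langle y,A(z+x)\rangle$ and $\langle y,A(z+x')\rangle$ to have unit variance. This produces independent copies of a pair $(g,g')$ with $g'=g\cos\vartheta+g''\sin\vartheta$, where $g,g''$ are independent standard normals.

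If $g\in[b+1/b,\,b+2/b]$ and $g''\le-36$, then $g'\le b$. This interval has probability at least $e^{-4}\,\mathbb P(g>b)$. Hence
$$q:=\mathbb P(g\ge b+1/b,\ g'\le b)\ge c/K.$$
Consider the event that:

- one $+$ matrix has $g\ge b+1/b$ and $g'\le b$;
- one $-$ matrix has $g'\ge b+1/b$ and $g\le b$;
- all other matrices have $g,g'\le b$.

Its probability is at least $K^2q^2(1-2/K)^{2K-2}\ge c$. On this event, $D(y,z+x)\ge2\eta$ and $D(y,z+x')\le-2\eta$.

**Step 2: all pairs at once.** Let $\chi$ equal 0 below $\eta$, equal 1 above $2\eta$, and be linear in between. As a function of the matrices, put
$$\pi=\mathbb E_{y,z}\big[\mathbf 1_{\mathcal G}\,\chi(D(y,z+x))\,\chi(-D(y,z+x'))\big].$$
Step 1 gives $\mathbb E\pi\ge2c_1$ for a universal constant $c_1>0$.

For deterministic matrices $E_i$,
$$\mathbb E_{y,z}\max_i|\langle y,E_i(z+x)\rangle|\le\Big((1+r^2)\sum_i\|E_i\|_F^2\Big)^{1/2}.$$
So $\pi$ is Lipschitz in the matrix entries, with constant $Cr/(\eta n)\le C/\sqrt n$. Gaussian concentration gives $\mathbb P(\pi<c_1)\le e^{-cn}$. Since $\log K\le Cn$, with probability at least $\frac34$ all the matrices have operator norm at most $C_2\sqrt n$.

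By a union bound, we can fix matrices that satisfy this norm bound and have $\pi\ge c_1$ for every pair $x\ne x'$.

**Step 3: the function.** On the set $\{\|y\|,\|z\|\le3\sqrt n\}$, the two functions
$$M_\pm(y,z)+\frac{C_2}{2\sqrt n}\big(\|y\|^2+\|z\|^2\big)$$
are convex and $C$-Lipschitz. Extend them to convex $C$-Lipschitz functions $\tilde M_\pm$ on $\mathbb R^{2n}$ by infimal convolution with $C\|\cdot\|$.

Let $h=\sqrt{\eta/2}\le\frac14$. Define $\phi_\pm(s)=s^2/2\pm h^2\sin(s/h)$ on $[-1,1]$, and continue them by their tangent lines. These functions are convex and 2-Lipschitz, and $|\phi_+'-\phi_-'|\le2h$. Set
$$F(s,y,z)=\max_\pm\{\phi_\pm(s)+\tilde M_\pm(y,z)\}.$$

Let $\psi_x(s,y,z)=\phi_\pm'(s)$, where the sign is that of the maximal branch at $(s,y,z+x)$, with ties going to $+$. This is the first coordinate of a subgradient of $F$ at that point. Its Gaussian mean is $\partial_sF_1(0,0,x)$.

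On $[-1,1]$ we have $|\phi_+-\phi_-|\le\eta$. So by Step 2, for $x\ne x'$, there is a set of $(y,z)$ of probability at least $c_1$ on which
$$\psi_x-\psi_{x'}=2h\cos(s/h)\qquad\text{for all }|s|\le1.\tag{13}$$

**Step 4: minoration.** Take independent copies $Z_j'$ of the $Z_j$, independent signs $\epsilon_j$, and a fixed $x_0\in\mathcal X$. Put
$$w_j(x)=(\psi_x-\psi_{x_0})(Z_j)-(\psi_x-\psi_{x_0})(Z_j').$$
Then $|w_j(x)|\le4h$. The terms involving $x_0$ have mean zero and do not depend on $x$, so symmetrization gives
$$2m\,\mathbb E\,\mathcal E(F)\ge\mathbb E\max_{x\in\mathcal X}\sum_j\epsilon_jw_j(x).$$

Let $s_j,s_j'$ be the first coordinates of $Z_j,Z_j'$. Since $h\le\frac14$, the conditions
$$|s_j|,|s_j'|\le1,\qquad|\cos(s_j/h)|\ge\tfrac12,\qquad|\cos(s_j'/h)|\le\tfrac14$$
hold with probability at least $c$. With (13), this gives $|w_j(x)-w_j(x')|\ge h/2$ with probability at least $c$, independently over $j$.

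Now apply a Chernoff bound and a union bound, using $m\ge n$. With probability at least $\frac12$, all pairs $x\neq x'$ satisfy $\|w(x)-w(x')\|\ge ch\sqrt m$.

We use Sudakov minoration for Bernoulli processes (Talagrand, 2014, Chapter 5). It states that if the vectors of a finite set $\mathcal T$ have sup-norm at most $\beta$ and mutual Euclidean distances at least $\alpha$, then
$$\mathbb E\max_{w\in\mathcal T}\sum_j\epsilon_jw_j\ge c\min\big\{\alpha\sqrt{\log|\mathcal T|},\ \alpha^2/\beta\big\}.$$
In our case the right side is at least $ch\sqrt{mn}$. Since $h^2=r/(16\sqrt n)$, this proves (12).

**Step 5: all parameters.** If $k\ge2n_0+1$, apply (12) with $n=\lfloor(k-1)/2\rfloor$ and radius $\min(r,\sqrt n)$. Ignore the unused coordinates, and divide $F$ by $C$. When $k=d$, the new radius is at least $cr$, because $r\le\sqrt d$. When $k=m$, the bound is at least $c\min\{1,(r/\sqrt m)^{1/2}\}$. Both cases give the theorem.

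If $k<2n_0+1$, take $F(x)=|x_1|$. Its expected error at the origin is at least $1/\sqrt{2m}$, by Khintchine's inequality. This suffices, because either $m$ is bounded, or both $d$ and $r$ are. ∎

### E Proofs of Proposition 2.7 and Corollary 3.1

*Proposition 2.7.* With probability $1-(1-2^{-m})^d$, some coordinate $i$ is positive in all $m$ perturbations. At the basis vector $e_i$, we then have $\nabla\hat F(e_i)=e_i$.

Let $M$ be the maximum of the other $d-1$ coordinates of a fresh perturbation $Z$. Then $\mathbb EM=1-2/d$, and
$$\partial_iF_1(e_i)=\mathbb P(\langle Z,e_i\rangle>M-1)\le\frac{2-\mathbb EM}2=\frac12+\frac1d.$$
Comparing the $i$-th coordinates proves the claim. ∎

*Corollary 3.1.* Center the ball at $\tilde x$, and let $\zeta=\frac1N\sum_i\mathcal E(f_i)^2$. Theorem 2.4 bounds $\mathbb E\zeta$, and Jensen's inequality gives the bias bound.

Let $v^\circ$ be the direction (2) computed with the exact gradients of the smoothed components. Then
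$$\|v-v^\circ\|\le2\mathcal E(f_{\mathcal I})+\frac1N\sum_i\mathcal E(f_i),$$
so $\mathbb E_{\mathcal I}\|v-v^\circ\|^2\le9\zeta$.

The smoothed components are convex with 1-Lipschitz gradients. For such components, the variance bound of (Xiao and Zhang, 2014) states that
$$\mathbb E_{\mathcal I}\|v^\circ-\nabla F_1(x)\|^2\le4\,[P_1(x)+P_1(\tilde x)-2P_1^*].$$
The inequality $\|b+b'\|^2\le2\|b\|^2+2\|b'\|^2$ completes the proof. ∎
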